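# A Sharp Incremental Bound for Replay Attack Detection under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A watermark added to the control input can expose replayed sensor data. For nonlinear plants with bounded noise, the main theorem of Chen, Cecilia, Wang, Astolfi and Liu (arXiv:2603.27708, Theorem 1) bounds the detector signal $g$ from above by a constant $g_n$ in normal operation, and from below during a replay. We show that the lower bound is false as stated, so the theorem cannot be proved at its stated strength. We then prove a replacement with a single triangle inequality. If the observer is in steady state and has a positive incremental $\mathcal L_2^-$ gain, then $g\le g_n$ without attack and $\sqrt g\ge\sqrt h-\sqrt{g_n}$ under replay, where $h$ is the output mismatch power guaranteed by the gain. Under these hypotheses, no better lower bound in terms of $h$ and $g_n$ exists. The original inequality follows if its gain coefficient is taken below half the true gain. If the output matrix is nonzero, it also follows for every coefficient below the true gain, once the noise gains defining $g_n$ are suitably enlarged.

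**Index Terms**—Replay attack detection, watermarking, nonlinear systems, incremental gains.

## I. Introduction

In a cyber-physical system, the measurements that close the control loop travel over a network. An adversary may store them and later resend them in place of the live data. Such a replay attack needs no plant model, and it conceals whatever is done to the actuators in the meantime.

In [1], it is shown that a $\chi^2$ detector can miss this attack on a linear Gaussian plant, and a watermark on the control input is proposed as a remedy. The analysis compares the attacked estimator with a time-shifted healthy copy. In [2], the watermark is optimized against its control cost. In [3], the sensor outputs are watermarked instead, and detectability is studied under bounded uncertainty. In [4], the covariance analysis is carried over to a learned nonlinear model by a first-order approximation.

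Related tools come from fault detection. There, the triangle inequality for a residual norm gives the classical rule that a fault is surely detected when its effect exceeds twice the threshold [5], [6]. The worst-case size of that effect is measured by the $\mathcal H_-$ index [7].

The closest work is that of Chen, Cecilia, Wang, Astolfi and Liu [8], who introduce an incremental version of this index for nonlinear systems. Their main result, [8, Theorem 1], links it to the detector signal. The only earlier argument for this result that we know is [8, Appendix D]. It treats two time ranges separately and relies on

$$\int\|a\|^2+\int\|b\|^2\ \ge\ \int\|a-b\|^2 ,$$

which fails for $b=-a\neq0$. We show that the innovations can in fact behave in this way. Hence **the lower bound of [8, Theorem 1] is false as stated, and the theorem proved here is a corrected one.** We keep the hypotheses of [8], notably bounded noise, an observer in steady state and a positive incremental gain, and obtain the following.

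- The attack-free bound of [8] and a corrected bound under attack are proved in a few lines, with no case distinction and no auxiliary lemma (Theorem 1).
- The original inequality, which contains a slack $\varepsilon$, is recovered when $\varepsilon$ exceeds half the gain. If the output matrix is nonzero, it is recovered for every $\varepsilon>0$ after the noise gains are enlarged (Corollary 2).
- Scalar linear examples attain the corrected bound, and they violate the original one for every $\varepsilon$ below half the gain (Corollary 3).

The time-shift comparison comes from [1] and [8], the attack-free estimate from [8], and the use of the triangle inequality from [5], [6]. Our contribution is the corrected statement with its short proof, its sharpness, and its relation to the original statement.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_\infty$ is the supremum norm of a signal, and $[a]_+:=\max\{a,0\}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. Input-to-state stability [9] and its incremental version [10] are abbreviated ISS and $\delta$ISS.

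## II. Preliminaries on the Incremental Gain

Take a time-invariant system with state $\chi$, input $\xi$, output $\eta$ and a further exogenous input $z$.

**Definition 1** ($\mathcal L^-_{\delta2}$ gain). *A pair $(\gamma,\alpha)$ with $\gamma>0$ and $\alpha\in\mathcal K$ is admissible if any two trajectories driven by the same $z$ on an interval $[t_0,t_1]$ satisfy*

$$\int_{t_0}^{t_1}\|\eta_1-\eta_2\|^2ds\ \ge\ \gamma\int_{t_0}^{t_1}\|\xi_1-\xi_2\|^2ds-\alpha\big(\|\chi_1(t_0)-\chi_2(t_0)\|\big).\tag{1}$$

*If such a pair exists, the $\mathcal L^-_{\delta2}$ gain $\gamma_*$ is the supremum of $\gamma$ over all admissible pairs.*

This is [8, Definition 4] in the form applied in [8, Appendix D]. Note that $\|\cdot\|_{\mathcal L_2}$ denotes the energy in [8], without a square root. As there, $\gamma_*$ is taken to be finite. Lowering $\gamma$ preserves (1), so every $\gamma\in(0,\gamma_*)$ belongs to an admissible pair.

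## III. Problem Formulation

### A. System Description

Following [8], the plant is

$$\dot x=f(x)+Bu+\omega,\qquad y=Cx+Du+\nu,\tag{2}$$

where $f$ is $\mathcal C^1$. The noises are integrable, with $\|\omega\|_\infty\le\bar\omega$ and $\|\nu\|_\infty\le\bar\nu$ for some $\bar\omega,\bar\nu>0$. The control center receives a measurement $z$ and runs the observer and controller

$$\dot{\hat x}=f(\hat x)+Bu+L(z-\hat y),\qquad \hat y=C\hat x+Du,\qquad u=\kappa(\hat x)+G\xi.\tag{3}$$

Here $\kappa$ is Lipschitz, and the watermark $\xi$ obeys the power constraint

$$\int_0^t\|\xi(s)\|^2ds\le t,\qquad t>0.\tag{4}$$

As in [8], solutions are understood to exist on the intervals considered.

Without attack, $z=y$. The error $\tilde x:=x-\hat x$ and the plant state then satisfy

$$\begin{aligned}\dot{\tilde x}&=f(x)-f(x-\tilde x)-L(C\tilde x+\nu)+\omega,\\ \dot x&=f(x)+B\big(\kappa(x-\tilde x)+G\xi\big)+\omega.\end{aligned}\tag{5}$$

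(The sign in front of $L$ is misprinted in [8, (15)].)

**Assumption 1.** *The first system in (5) is ISS with inputs $\omega,\nu$, uniformly in $x$. The second is $\delta$ISS with inputs $\tilde x,G\xi,\omega$.*

**Assumption 2** (steady state). *For given noise gains $\alpha_\omega,\alpha_\nu\in\mathcal K$, the attack-free error satisfies $\|\tilde x(t)\|\le\alpha_\omega(\|\omega\|_\infty)+\alpha_\nu(\|\nu\|_\infty)$ for all $t\ge0$.*

Our bounds do not use Assumption 1. It is recalled so that the counterexamples can be checked against every hypothesis of [8].

### B. Replay Attack and Detector

A replay attack launched at time $T>0$ leaves the loop untouched on $[0,T)$ and then imposes

$$z(s)=y(s-T),\qquad s\in[T,2T).\tag{6}$$

During the replay, the adversary may also alter the input that reaches the plant. This has no effect on (3).

The innovation is $r:=z-\hat y$, with $r(s):=0$ for $s<0$. The detector has a window $\sigma>0$ and a threshold $\vartheta$. It raises an alarm when

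$$g(t):=\frac1\sigma\int_{t-\sigma}^t\|r(s)\|^2ds\tag{7}$$

exceeds $\vartheta$. Define

$$g_n:=\Big[\|C\|\big(\alpha_\omega(\bar\omega)+\alpha_\nu(\bar\nu)\big)+\bar\nu\Big]^2 .\tag{8}$$

For $t\in[T,2T)$, put $\Theta:=\max\{T,t-\sigma\}$ and

$$E(t):=\int_\Theta^t\|\xi(s)-\xi(s-T)\|^2ds,\qquad d(t):=\|\hat x(\Theta)-\hat x(\Theta-T)\|.\tag{9}$$

Suppose that Assumptions 1 and 2 hold and that (3) has gain $\gamma_*$ from $\xi$ to $\hat y$. Then [8, Theorem 1] asserts that $g\le g_n$ without attack, and that under attack

$$g(t)\ \ge\ \frac{\gamma_*-\varepsilon}{\sigma}E(t)-\frac{\bar\alpha(d(t))}{\sigma}-g_n,\qquad t\in[T,2T),\tag{10}$$

for arbitrarily small $\varepsilon>0$. The function $\bar\alpha\in\mathcal K$ comes from the gain inequality. We allow it to be any class-$\mathcal K$ function, possibly depending on $\varepsilon$. Two questions are addressed.

- P1) What is the best lower bound on $g(t)$ that the gain inequality and $g_n$ provide?
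- P2) When is (10) valid?

## IV. Watermark-Based Replay Attack Detection

### A. Detection Performance

During a replay, the observer receives the same data as it did $T$ time units earlier. The change in its output therefore equals, up to sign, the change in the innovation. This gives the main result.

**Theorem 1.** *Let the loop (2), (3) satisfy Assumption 2. Without attack,*

$$g(t)\le g_n\qquad\text{for all }t\ge0.\tag{11}$$

*Suppose also that $(\gamma,\alpha)$ is admissible for (3) from $\xi$ to $\hat y$. Then, under the attack (6), for all $t\in[T,2T)$,*

$$g(t)\ \ge\ \Big[\sqrt{h(t)}-\sqrt{g_n}\Big]_+^2,\qquad h(t):=\frac{[\gamma E(t)-\alpha(d(t))]_+}{\sigma}.\tag{12}$$

*In particular, one may take $\gamma=\gamma_*-\varepsilon$ for any $\varepsilon\in(0,\gamma_*)$, with a corresponding $\alpha\in\mathcal K$.*

See Appendix A for the proof. Comparing (11) and (12) with the threshold gives a detection rule at once.

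**Corollary 1.** *Under the hypotheses of Theorem 1, let $\vartheta\ge g_n$. Then no alarm occurs without attack. Under attack, an alarm occurs at every $t\in[T,2T)$ with $h(t)>(\sqrt\vartheta+\sqrt{g_n})^2$.*

**Remark 1.** For $\vartheta=g_n$, the condition reads $h(t)>4g_n$. This is the twice-the-threshold rule of [5], [6] in squared units. Inequality (10) would have required only $h(t)>2g_n$.

### B. Recovery of the Original Form

Inequality (10) holds verbatim in two situations.

**Corollary 2.** *Let Assumption 2 and (4) hold, and let (3) have gain $\gamma_*$ from $\xi$ to $\hat y$.*

*(a) For every $\varepsilon>\gamma_*/2$, inequality (10) holds with some $\bar\alpha\in\mathcal K$.*

*(b) If $C\ne0$, there are class-$\mathcal K$ functions $\alpha'_\omega\ge\alpha_\omega$ and $\alpha'_\nu\ge\alpha_\nu$ with the following property. When they replace $\alpha_\omega,\alpha_\nu$ in Assumption 2 and in (8), inequality (11) holds, and (10) holds for every $\varepsilon>0$ with some $\bar\alpha\in\mathcal K$. They depend only on $\alpha_\omega$, $\alpha_\nu$, $\|C\|$ and $\gamma_*T/\sigma$.*

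See Appendix B for the proof.

**Remark 2.** For $C\neq0$, part (b) proves [8, Theorem 1] under the weaker reading in which the noise gains may be chosen rather than being given. The choice raises $g_n$, so thresholds are better set by Corollary 1.

## V. Special Case: Scalar Linear Systems

The limits of these bounds already appear in dimension one. For $C\in\{0,1\}$ and $G>0$, take

$$f(x)=(C-1)x,\qquad B=D=L=1,\qquad\kappa(\hat x)=-C\hat x.\tag{13}$$

Fix $w>0$ and $0<\sigma<T$, and choose

$$\begin{gathered}\xi=-1\ \text{ on }[0,T),\qquad \xi=1\ \text{ on }[T,2T),\\ \omega=Cw,\quad\nu=(1-C)w\ \text{ on }[0,2T),\\ \hat x(0)=w-G,\qquad\tilde x(0)=(2C-1)w.\end{gathered}\tag{14}$$

The signals $\xi,\omega,\nu$ vanish from time $2T$ on. They are thus integrable, and (4) holds.

**Proposition 1.** *The loop (13), (14) satisfies Assumptions 1 and 2 with $\alpha_\omega(s)=\alpha_\nu(s)=s$. Its gain is $\gamma_*=G^2$, and $(G^2,\alpha)$ is admissible for every $\alpha\in\mathcal K$. Under the attack (6),*

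$$E(t)=4\sigma,\qquad d(t)=0,\qquad g(t)=(2G-w)^2,\qquad t\in[T+\sigma,2T).\tag{15}$$

*Valid noise bounds $\bar\omega,\bar\nu>0$ can be chosen to give $g_n$ any value above $w^2$, and also the value $w^2$ if $C=0$.*

**Corollary 3.** *Among the loops that satisfy all hypotheses of [8, Theorem 1], the following hold.*

*(a) For any $h_0,g_0>0$, there is a loop (with $C=0$) for which $g_n=g_0$, $h(t)=h_0$ and (12) is an equality on $[T+\sigma,2T)$.*

*(b) For any $\gamma_*>0$, any $\varepsilon\in(0,\gamma_*/2)$ and either $C\in\{0,1\}$, there is a loop with gain $\gamma_*$ for which (10) fails on $[T+\sigma,2T)$ for every $\bar\alpha\in\mathcal K$. For $C=0$, it fails for every choice of $\alpha_\omega,\alpha_\nu$ as well.*

Both results are proved in Appendix C.

Part (a) answers P1): no larger function of $h(t)$ and $g_n$ can replace the right-hand side of (12) at positive arguments. In particular, the constant $4$ in Remark 1 cannot be lowered. Part (b) complements Corollary 2 in answering P2). The value $\gamma_*/2$ in Corollary 2(a) cannot be lowered. In Corollary 2(b), neither the enlargement nor the condition $C\ne0$ can be dropped.

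**Example 1.** Take $C=G=w=1$, so that the plant is $\dot x=u+\omega$, $y=x+u+\nu$. Let $\bar\omega=1$, $\bar\nu=0.05$ and $\varepsilon=0.01$. Then $g_n=1.21$, and on $[T+\sigma,2T)$ inequality (10) claims

$$g(t)\ge3.96-1.21=2.75 .$$

In fact $g(t)=1$. The replay merely changes the innovation from $1$ to $-1$. Thus $g$ is the same function on $[0,2T)$ with and without the attack, and no threshold can tell the two apart.

**Remark 3.** The adversary in these examples only replays data. Moreover, on $[0,2T)$ the signal $\xi$ in (14) is a realization of the Bernoulli watermark of [8, Section V-C]. It has positive probability whenever $0$ and $T$ are switching instants.

## VI. Conclusion

For an observer in steady state with a positive incremental gain, one triangle inequality bounds the detector signal from below during a replay. The bound is optimal in terms of $h$ and $g_n$. It replaces the lower bound of [8, Theorem 1], which fails as stated because bounded noise can offset the watermark mismatch. The corrected bound is nondecreasing in $h$, so a large incremental gain remains a sensible design objective.

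## References

[1] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Annual Allerton Conference on Communication, Control, and Computing*, 2009, pp. 911–918.

[2] Y. Mo, R. Chabukswar, and B. Sinopoli, "Detecting integrity attacks on SCADA systems," *IEEE Trans. Control Systems Technology*, vol. 22, no. 4, pp. 1396–1407, 2014.

[3] R. M. G. Ferrari and A. M. H. Teixeira, "Detection and isolation of replay attacks through sensor watermarking," *IFAC-PapersOnLine*, vol. 50, no. 1, pp. 7363–7368, 2017.

[4] A. Parameshwaran, N. Aftabi, A. Hanchate, S. T. S. Bukkapatnam, D. Li, and Y. Wang, "Dynamic watermarking and action-conditioned latent dynamics for secure vision-based controllers," arXiv:2611.07403, 2026.

[5] A. Emami-Naeini, M. M. Akhter, and S. M. Rock, "Effect of model uncertainty on failure detection: The threshold selector," *IEEE Trans. Automatic Control*, vol. 33, no. 12, pp. 1106–1115, 1988.

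[6] S. X. Ding, *Model-Based Fault Diagnosis Techniques: Design Schemes, Algorithms, and Tools*. Springer, 2008.

[7] J. Liu, J. L. Wang, and G.-H. Yang, "An LMI approach to minimum sensitivity analysis with application to fault detection," *Automatica*, vol. 41, no. 11, pp. 1995–2004, 2005.

[8] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[9] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Automatic Control*, vol. 34, no. 4, pp. 435–443, 1989.

[10] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automatic Control*, vol. 47, no. 3, pp. 410–421, 2002.

## Appendix

### A. Proof of Theorem 1

As long as no attack has started, $r=C\tilde x+\nu$, so Assumption 2 gives

$$\|r(s)\|\le\sqrt{g_n}.\tag{A.1}$$

Squaring and averaging yields (11).

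Under attack, fix $t\in[T,2T)$. For a signal $a$, write $a_T(s):=a(s-T)$ and $N(a):=\big(\frac1\sigma\int_\Theta^t\|a\|^2ds\big)^{1/2}$. By (6), $z=z_T$ on $[\Theta,t]$. Hence $\hat x$ and $\hat x_T$ solve (3) there with the same $z$ and with watermarks $\xi$ and $\xi_T$, so (1) applies to them. For the same reason, $\hat y_T-\hat y=r-r_T$. Therefore

$$\sqrt{h(t)}\ \le\ N(\hat y_T-\hat y)\ =\ N(r-r_T)\ \le\ N(r)+N(r_T)\ \le\ \sqrt{g(t)}+\sqrt{g_n}.\tag{A.2}$$

The last step uses $[\Theta,t]\subseteq[t-\sigma,t]$ for $r$, and (A.1) on $[\Theta-T,t-T]\subseteq[0,T)$ for $r_T$. This is (12). ∎

### B. Proof of Corollary 2

For $\varepsilon\ge\gamma_*$, the right-hand side of (10) is nonpositive. So let $\varepsilon<\gamma_*$.

*Part (a).* Since $0<2(\gamma_*-\varepsilon)<\gamma_*$, there is an admissible pair $(\gamma,\alpha)$ with $\gamma=2(\gamma_*-\varepsilon)$. By (A.2), $h\le2g+2g_n$. Thus $g\ge h/2-g_n$, which gives (10) with $\bar\alpha=\alpha/2$.

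*Part (b).* Take an admissible pair $(\gamma_*-\varepsilon,\bar\alpha)$. By (4),

$$E(t)\le2\int_0^{2T}\|\xi\|^2ds\le4T,$$

so $h\le\bar h:=4\gamma_*T/\sigma$. Since $[p-q]_+^2\ge p^2-2pq$ for $p,q\ge0$, inequality (12) gives

$$g\ \ge\ h-2\sqrt{\bar h\,g_n}.\tag{B.1}$$

Put $k:=(4\bar h)^{1/4}$ and $\varphi(s):=s+k\sqrt s$, and define

$$\alpha'_\omega(s):=\frac{\varphi\big(\|C\|\alpha_\omega(s)\big)}{\|C\|},\qquad\alpha'_\nu(s):=\frac{\varphi\big(\|C\|\alpha_\nu(s)+s\big)}{\|C\|}.$$

These functions are of class $\mathcal K$ and dominate $\alpha_\omega,\alpha_\nu$. Hence Assumption 2 remains true, and so does (11) with the new constant $g_n'$.

Let $a:=\|C\|\alpha_\omega(\bar\omega)$ and $b:=\|C\|\alpha_\nu(\bar\nu)+\bar\nu$, so that $a+b=\sqrt{g_n}$. Then

$$g_n'\ \ge\ \big(\varphi(a)+\varphi(b)\big)^2\ \ge\ k^2(a+b)\ =\ 2\sqrt{\bar h\,g_n}.$$

With (B.1), we get $g\ge h-g_n'$, which gives (10) with $g_n'$ in place of $g_n$. ∎

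### C. Proofs of Proposition 1 and Corollary 3

*Proof of Proposition 1.* Under (13), system (3) reduces to

$$\dot{\hat x}=-\hat x+z,\qquad\hat y=G\xi.\tag{C.1}$$

Thus (1) holds with $\gamma=G^2$ and any $\alpha$. Taking equal initial states shows that no larger $\gamma$ is possible.

The systems (5) become

$$\dot{\tilde x}=-\tilde x+\omega-\nu,\qquad\dot x=-x+C\tilde x+G\xi+\omega .$$

Both are linear and exponentially stable, so Assumption 1 holds. By (14), the attack-free error equals $(2C-1)w$ up to time $2T$ and then decays. Hence $|\tilde x|\le w=\|\omega\|_\infty+\|\nu\|_\infty$, which is Assumption 2.

For either value of $C$, the attack-free innovation on $[0,2T)$ is $r=C\tilde x+\nu=w$. The recorded output on $[0,T)$ is therefore $y=\hat y+r=w-G$. Under attack, $z=w-G$ on all of $[0,2T)$, and (C.1) keeps $\hat x$ at its initial value $w-G$. Thus $d=0$. On $[T,2T)$ we have $r=z-G\xi=w-2G$ and $\xi(s)-\xi(s-T)=2$. This proves (15).

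If $C=0$, then $g_n=\bar\nu^2$, and any $\bar\nu\ge w$, $\bar\omega>0$ are valid bounds. If $C=1$, then $g_n=(\bar\omega+2\bar\nu)^2$, and any $\bar\omega\ge w$, $\bar\nu>0$ are valid bounds. This gives the stated values of $g_n$. ∎

*Proof of Corollary 3.* For (a), take $C=0$, $G=\sqrt{h_0}/2$, $w=\min\{\sqrt{h_0},\sqrt{g_0}\}$, $g_n=g_0$ and $\gamma=G^2$. By (15), $h(t)=h_0$ and $g(t)=[\sqrt{h_0}-\sqrt{g_0}]_+^2$.

For (b), take $w=G=\sqrt{\gamma_*}$. Since $\varepsilon<\gamma_*/2$, Proposition 1 lets us choose the noise bounds so that

$$\gamma_*<g_n<3\gamma_*-4\varepsilon .$$

By (15) and $\bar\alpha(0)=0$, the right-hand side of (10) is

$$4(\gamma_*-\varepsilon)-g_n\ >\ \gamma_*\ =\ g(t).$$

So (10) fails. If $C=0$, then $g_n=\bar\nu^2$ does not depend on $\alpha_\omega$ or $\alpha_\nu$, which proves the last claim. ∎
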